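# The Minimal Architecture for Blind Compression of Quantum States, and the Cost of Narrower Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum autoencoder (QAE) stores an unknown $n$-qubit state in $k<n$ qubits and later reconstructs it. Cha, Park and Lee showed that $k$ encoder ancillas and $n$ decoder ancillas attain the optimal average fidelity for every pure-state source. They proved the encoder count necessary and left the decoder count open for $k\ge2$. We prove that $n$ decoder ancillas are necessary for all $n>k\ge1$, so their architecture is the unique minimal universal one. Once $n-k$ exceeds an absolute constant, removing one ancilla from either side can cost a constant amount of fidelity. We then extend the sufficiency theorem to every narrower architecture. With $n_B\le k$ encoder ancillas and $n_E$ decoder ancillas, the fidelity is within a factor
$$O\Bigl(\min\Bigl\{2^{n-k},\ \tfrac{k+1}{n_B+1}+2^{\,n-n_B-n_E}\Bigr\}\Bigr)$$
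of the optimum, and this is tight for $n\ge k+4\log_2k$. Isometric decoders attain at least $4/9$ of the optimum for every source, and no constant above $1/2$ is possible.

## 1 Introduction

Quantum memory is scarce, and compression is the standard way to save it. For many independent signals the optimal rate is the von Neumann entropy [Schumacher, 1995]. Quantum autoencoders address the single-copy problem by training an encoding circuit and a decoding circuit around a small latent register [Romero et al., 2017]. The ancillas supplied to these circuits determine which channels they can implement.

Cha, Park and Lee [2026] asked how many ancillas are needed to match the best pair of completely positive and trace preserving (CPTP) maps. They found that $k$ encoder ancillas and $n$ decoder ancillas always suffice, and that the first count cannot be lowered. For the decoder they obtained a matching bound only when $k=1$. In their experiments the smallest decoder, an isometry using $n-k$ ancillas, was almost indistinguishable from larger ones.

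This leaves two questions. Can a smaller decoder be universal? And how much fidelity can be lost below the universal width?

In this work, we answer the first question negatively for all $n$ and $k$. For the second, we give a guarantee for every architecture and show that it is optimal up to an absolute constant when $n\ge k+4\log_2k$. The two sides of the circuit behave differently. With a full encoder, shrinking the decoder never costs more than a factor $9/4$. With a full decoder, shrinking the encoder can cost a factor of order $k$.

## 2 Preliminaries and prior work

Fix $n>k\ge1$ and put $d=2^n$, $m=2^k$. A source is a distribution $\mu$ of unit vectors $\psi\in\mathbb C^d$. Let $\bar\rho=\mathbb E\,\psi\psi^\dagger$, and let $s_m$ be the sum of its $m$ largest eigenvalues. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

An encoder $\mathcal E:L(\mathbb C^d)\to L(\mathbb C^m)$ and a decoder $\mathcal D:L(\mathbb C^m)\to L(\mathbb C^d)$ are CPTP maps. If their Kraus operators are $E_a$ and $D_i$, the average fidelity is
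$$F_\mu(\mathcal E,\mathcal D)=\sum_{i,a}q(D_iE_a),\qquad q(K):=\mathbb E\,|\langle\psi|K|\psi\rangle|^2 .$$
Here $q$ is a positive semidefinite Hermitian form. Let $F^\star(\mu)$ be the maximum over all pairs.

An $(n,k,n_B,n_E)$-QAE appends $n_B$ ancillas in the state $|0\rangle$, applies a unitary and keeps $k$ qubits. It then appends $n_E\ge n-k$ further ancillas, applies a second unitary and keeps $n$ qubits. Since isometries extend to unitaries, it realizes exactly the pairs whose encoder and decoder have Kraus ranks at most
$$R:=2^{\,n+n_B-k}\qquad\text{and}\qquad r:=2^{\,k+n_E-n},$$
respectively. Let $F_{n_B,n_E}(\mu)$ be the best fidelity of such a pair.

**Prior bounds.** Cha et al. [2026] proved that $F_{k,n}=F^\star$ (their Theorem 3.4). They showed that universality requires $n_B\ge k$ (Theorem 3.5), and that it requires $n_E\ge n$ when $k=1$ (Theorem 3.10). They also showed that isometric decoders attain a fraction $\frac1m+(1-\frac1m)s_m$ of the optimum (Theorem 3.12). This fraction can be exponentially small.

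Whether nonunitary decoding helps an optimal encoder was asked by Barnum et al. [1996]. If the encoder is told the signal, an isometric decoder attains $s_m$ and no decoder does better [Hayashi, 2002]. In particular $F^\star\le s_m$ (see also Cha et al. [2026, Appendix H]). Isometric decoders also suffice for unassisted compression under entanglement fidelity [Farber and Gour, 2026]. The analogous question for encoders in error correction was studied by Barnum et al. [2000] and by Li and Jiang [2026]. Lancien and Winter [2017] reduce the Kraus rank of a channel to roughly the larger of its two dimensions, whereas we work below that scale.

## 3 Main results

**Overview.** We establish four results. The first determines the universal architectures exactly. The second shows that the threshold survives a constant additive error. The third bounds the value of decoder ancillas. The fourth gives the worst-case performance of every architecture.

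**Definition 3.1 (Loss factor).** For fixed $n$ and $k$,
$$\Gamma(n_B,n_E):=\sup_\mu\frac{F^\star(\mu)}{F_{n_B,n_E}(\mu)} .$$

An architecture is universal precisely when $\Gamma=1$.

**Theorem 3.2 (Simultaneous necessity of $(k,n)$ ancillas).** *For all $n>k\ge1$ there is a source for which every optimal pair has decoder Kraus rank at least $m$ and encoder Kraus rank at least $d-m+1$.*

*Proof sketch.* The source consists essentially of spin coherent states in dimension $2m-1$. A partial trace followed by Werner's cloner is optimal. The equality conditions factor a polynomial kernel, and unique factorization then determines the Kraus ranks. The full proof is in Appendix B.

Since $d-m+1>d/2$, this settles the open problem of Cha et al.

**Corollary 3.3 (Sharp universal thresholds).** *For all $n>k\ge1$, $\Gamma(n_B,n_E)=1$ if and only if $n_B\ge k$ and $n_E\ge n$.*

An exact threshold might reflect only a vanishing difference in fidelity. The next theorem excludes this.

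**Theorem 3.4 (Dimension-free gap).** *There are absolute constants $c,C>0$ with the following property. If $n\ge k+C$, and if $n_B<k$ or $n_E<n$, then some source satisfies*
$$F_{n_B,n_E}(\mu)\le F^\star(\mu)-c .$$

*Proof sketch.* We embed state-conversion tasks into blind compression. For the decoder, we use a task built from three mutually unbiased bases. A nearly optimal scheme must spread its environment evenly over $m$ dimensions, while its encoder must have one dominant Kraus operator. This is impossible if $r\le m/2$. A second task treats the encoder. See Appendices F.3 and F.4.

The decoder's loss is nevertheless bounded, with no assumption on the source.

**Theorem 3.5 (Value of decoder ancillas).**

1. *For all $n>k\ge1$, $\Gamma(k,n-k)\le 9/4$.*
2. *For all $n_E\ge n-k$, $\Gamma(k,n_E)\le2(1+r^{-1/3})^4$.*
3. *For every $\eta>0$ there is $C_\eta$ such that $\Gamma(n_B,n_E)\ge2-\eta$ whenever $n\ge k+C_\eta$ and $n_E\le n-C_\eta$.*

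*In particular, $\Gamma(k,n_E)\to2$ when $n-k$, $n_E-(n-k)$ and $n-n_E$ all tend to infinity.*

*Proof sketch.* For part 1, fix an optimal encoder and choose the best isometric decoder for it. Second-order optimality controls outputs outside its range. Outputs inside its range can be produced by changing the encoder. Parts 1 and 2 are proved in Appendix C, and part 3 in Appendix F.2.

**Theorem 3.6 (Loss factor of every architecture).** *Let $0\le n_B\le k$ and $n_E\ge n-k$, and set*
$$G:=\min\Bigl\{2^{n-k},\ \frac{k+1}{n_B+1}+2^{\,n-n_B-n_E}\Bigr\}.$$
*Then $\Gamma(n_B,n_E)\le122\,G$. If $n\ge k+4\log_2k$, then also $\Gamma(n_B,n_E)\ge c'G$ for an absolute constant $c'>0$.*

*Proof sketch.* An encoder that cannot discard enough information can pass it through the latent register for the decoder to discard. We group output directions by how much must be discarded. There are about $(k+1)/(n_B+1)$ groups, and we give up coherence between them. A source spread over many scales shows that this loss is unavoidable. See Appendices D and E.

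**Table 1.** Consequences for large $k$ and $n\ge k+4\log_2k$.

| Scheme | $n_B$ | $n_E$ | Unitary widths | $\Gamma$ |
|---|---|---|---|---|
| Conventional QAE | $0$ | $n-k$ | $n,\ n$ | $\Theta(\min\{2^k,2^{n-k}\})$ |
| No encoder ancillas | $0$ | $n$ | $n,\ n+k$ | $\Theta(k)$ |
| Balanced | $\lceil k/2\rceil$ | $n-\lceil k/2\rceil$ | $n+\lceil k/2\rceil,\ n+\lfloor k/2\rfloor$ | $\Theta(1)$ |
| Isometric decoder | $k$ | $n-k$ | $n+k,\ n$ | between $2-o(1)$ and $9/4$ |
| One decoder ancilla short | $k$ | $n-1$ | $n+k,\ n+k-1$ | at least $1+c$ |
| Cha et al. [2026] | $k$ | $n$ | $n+k,\ n+k$ | $1$ |

## 4 Discussion

**Choosing an architecture.** Exact universality requires $n+k$ ancillas in total, and extra ancillas on one side cannot replace missing ones on the other. A constant-factor guarantee needs only $n$ in total. These can be divided freely, provided that the encoder receives between $\Omega(k)$ and $k$ of them.

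**Limitations.** The results are worst-case statements about pure-state fidelity and unrestricted unitaries. They do not address gate counts or training, and they are consistent with small gaps on particular datasets. The ratios compare fidelities rather than infidelities. We have not optimized the constants in Theorem 3.4, and our proof gives a very small $c$. That theorem and the lower bounds in Theorems 3.5 and 3.6 need the stated conditions on $n-k$.

## 5 Conclusion

The $(n,k,k,n)$-QAE is the unique minimal universal architecture for blind single-copy compression. For $n\ge k+4\log_2k$, the loss of every narrower architecture is now known up to an absolute constant. It remains open whether $9/4$ can be replaced by $2$ for isometric decoders, and whether the dimension-free gap persists down to $n=k+1$.

## A Basic tools

For a Stinespring isometry $T$, we write $\langle y|T|x\rangle$ for the environment vector $(y^\dagger\otimes I)Tx$. We use the Haar moment formula on $\mathbb C^N$,
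$$\mathbb E\,|\langle x|K|x\rangle|^2=\frac{|\operatorname{Tr}K|^2+\|K\|_F^2}{N(N+1)}.\tag{1}$$

Extreme encoders have Kraus rank at most $d$ [Choi, 1975], and the fidelity is linear in the encoder. Hence, as in Cha et al., $F_{k,n_E}$ is the optimum over *all* encoders and all decoders of Kraus rank at most $r$.

**Lemma A.1 (Shrinking the latent space).** *Let $R\ge d/m$ and $r\ge1$ be integers. Let $E_1,\dots,E_R:\mathbb C^d\to\mathbb C^{m'}$ and $D_1,\dots,D_r:\mathbb C^{m'}\to\mathbb C^d$ satisfy $\sum E_a^\dagger E_a\le I$ and $\sum D_i^\dagger D_i\le I$. Then some CPTP pair through $\mathbb C^m$, with Kraus ranks at most $R$ and $r$, has fidelity at least $\min\{1,m/m'\}^2\sum_{i,a}q(D_iE_a)$.*

*Proof.* Padding with zeros, assume $m'\ge m$. A Haar-random isometry $J:\mathbb C^m\to\mathbb C^{m'}$ has $\mathbb E\,JJ^\dagger=(m/m')I$. By convexity of $q$, some $J$ satisfies
$$\sum q(D_iJJ^\dagger E_a)\ge(m/m')^2\sum q(D_iE_a).$$
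The families $(J^\dagger E_a)$ and $(D_iJ)$ define contractions $\mathbb C^d\to\mathbb C^m\otimes\mathbb C^R$ and $\mathbb C^m\to\mathbb C^d\otimes\mathbb C^r$. By the singular value decomposition, a contraction into a space of no smaller dimension is an average of two isometries. The objective is convex in each contraction, so we may replace them by isometries one at a time. ∎

We use the noncommutative little Grothendieck inequality [Haagerup, 1985, Theorem A.1]. If $u$ is a linear map from a matrix algebra with the operator norm to a Hilbert space, then
$$\sum_i\|u(X_i)\|^2\le\|u\|^2\Bigl(\bigl\|\textstyle\sum_iX_i^\dagger X_i\bigr\|+\bigl\|\sum_iX_iX_i^\dagger\bigr\|\Bigr).$$
Compressing to a corner gives the same statement for rectangular matrices.

**Lemma A.2 (Reducing the Kraus rank).** *Let $p$ be a positive semidefinite Hermitian form on matrices of a fixed size. Suppose $\sum A_i^\dagger A_i\le I$ and $\sum A_iA_i^\dagger\le\theta I$. For every integer $t\ge1$ there are $W_1,\dots,W_t$ with*
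$$\sum_jW_j^\dagger W_j\le I,\qquad\sum_jp(W_j)\ge\frac{\sum_ip(A_i)}{1+\theta/t}.$$

*Proof.* Choose $u$ with $\|u(\sum_jW_j\otimes|j\rangle)\|^2=\sum_jp(W_j)$. Apply the inequality to $X_{ij}=A_i\otimes|j\rangle/\sqrt t$, and take a contraction attaining $\|u\|$. ∎

A *conversion task* is a random pair $(x,y)$ of orthogonal unit vectors in $\mathbb C^d$. The value of an encoder–decoder pair on this task is $f=\mathbb E\,\langle y|\mathcal D(\mathcal E(xx^\dagger))|y\rangle$.

**Lemma A.3 (Embedding a conversion task).** *Suppose $m\|\mathbb E\,xx^\dagger\|\le\varepsilon^2$, where $0<\varepsilon\le1$. Let $\mu$ be the law of $\psi=\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,y$. Then every pair satisfies*
$$\bigl|\sqrt{F_\mu(\mathcal E,\mathcal D)}-\sqrt{\varepsilon f}\bigr|\le3\varepsilon .$$

*Proof.* Let $T$ dilate $\mathcal D\circ\mathcal E$. Then
$$\langle\psi|T|\psi\rangle-\sqrt\varepsilon\,\langle y|T|x\rangle=\sqrt\varepsilon\,\langle y|T|\psi-x\rangle+\sqrt{1-\varepsilon}\,\langle x|T|\psi\rangle .$$
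The first term on the right has norm at most $\sqrt2\,\varepsilon$. Every latent state is at most $I$, so the second has mean square at most $\operatorname{Tr}[\mathcal D(I)\,\mathbb E\,xx^\dagger]\le\varepsilon^2$. The triangle inequality in $L^2$ finishes the proof. ∎

## B Coherent states and the proof of Theorem 3.2

**Step 1: the source.** Put $s=m-1$. Identify $H=\operatorname{Sym}^{2s}(\mathbb C^2)$, of dimension $2m-1$, with a subspace of $\mathbb C^d$. Let $f_1,\dots,f_l$ be an orthonormal basis of $H^\perp$, where $l=d-2m+1$. For $z\in\mathbb C$ define
$$v(z)=(|0\rangle+z|1\rangle)^{\otimes2s},\qquad\psi_z=v(z)/\|v(z)\| .$$
Identify $\mathbb C^m$ with $\operatorname{Sym}^s(\mathbb C^2)$, and let $\chi_z$ project onto $(|0\rangle+z|1\rangle)^{\otimes s}$. Write $dz$ for the uniform probability measure on the Bloch sphere. Schur's lemma gives
$$\int\psi_z\psi_z^\dagger\,dz=\frac{P_H}{2m-1},\qquad\int\chi_z\,dz=\frac Im .\tag{2}$$

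By Carathéodory's theorem, some finitely supported measure on the sphere also has the first average in (2). Rotate it so that it has an atom at $z=0$, and mix it equally with $dz$. Let $w$ be the resulting mass at $0$. With $\alpha^2=1/(2m)$, replace this atom by the $2l$ states
$$(\psi_0\pm\alpha f_j)/\sqrt{1+\alpha^2},\tag{3}$$
each of mass $w(1+\alpha^2)/(2l)$. Normalizing gives a source $\mu$ with
$$\bar\rho=\lambda\bigl(P_H+\kappa(I-P_H)\bigr),\qquad\lambda>0,\qquad\kappa=(2m-1)w\alpha^2/l<1 .$$

**Step 2: the optimum.** Every pair satisfies
$$F_\mu=\mathbb E\operatorname{Tr}\bigl[\mathcal E(\psi\psi^\dagger)\,\mathcal D^\dagger(\psi\psi^\dagger)\bigr]\le\operatorname{Tr}[\bar\rho\,\mathcal D(I)]\le\lambda m .$$
By continuity, $F_\mu=\lambda m$ if and only if the following two conditions hold.

- (a) All outputs of $\mathcal D$ are supported in $H$.
- (b) For every $\psi\in\operatorname{supp}\mu$, either $\mathcal D^\dagger(\psi\psi^\dagger)=0$, or $\mathcal E(\psi\psi^\dagger)$ is pure and $\mathcal D^\dagger(\psi\psi^\dagger)$ is proportional to it.

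These conditions can be met. The encoder measures $\{P_H,I-P_H\}$. On $H$ it traces out $s$ tensor factors, and on $H^\perp$ it prepares $\chi_0$. The decoder is the cloner of Werner [1998], which was used for decompression by Yang et al. [2016]:
$$\mathcal D(\sigma)=\tfrac m{2m-1}P_H(\sigma\otimes I_m)P_H .$$
It satisfies $\mathcal D^\dagger(\psi_z\psi_z^\dagger)=\frac m{2m-1}\chi_z$, and it preserves trace by (2). Hence $F^\star=\lambda m$, and every optimal pair satisfies (a) and (b).

**Step 3: polynomial factorization.** Fix an optimal pair with minimal Kraus families. The vectors $E_av(z)$ and $D_i^\dagger v(z)$ are polynomials in $z$ of degree at most $2s$. The $v(z)$ span $H$. Thus (a) and $\sum D_i^\dagger D_i=I$ imply that the vectors $D_i^\dagger v(z)$ span $\mathbb C^m$. In particular, $\mathcal D^\dagger(\psi_z\psi_z^\dagger)\ne0$ for all but finitely many $z$. For those $z$, condition (b) places all the vectors $E_av(z)$ and $D_i^\dagger v(z)$ on one line.

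Take one of these polynomial vectors that is not identically zero, and divide it by the greatest common divisor of its entries. The result $x(z)$ never vanishes. Each of the other vectors is a rational multiple of $x(z)$, and the multiplier can have no pole. Therefore
$$E_av(z)=e_a(z)x(z),\qquad D_i^\dagger v(z)=g_i(z)x(z)$$
for polynomials $e_a$ and $g_i$. With $e(z)=(e_a(z))_a$, trace preservation of $\mathcal E$ gives
$$\langle x(z'),x(z)\rangle\,\langle e(z'),e(z)\rangle=(1+\overline{z'}z)^{2s}.$$

The polynomial $1+uz$ is irreducible in $\mathbb C[u,z]$. After rescaling $x$, we therefore have $\langle x(z'),x(z)\rangle=(1+\overline{z'}z)^t$ for an integer $t\ge0$. This kernel has rank $t+1$, and the $x(z)$ span $\mathbb C^m$, so $t=s$. After a unitary change of latent basis,
$$x(z)=(|0\rangle+z|1\rangle)^{\otimes s},\qquad\langle e(z'),e(z)\rangle=(1+\overline{z'}z)^s .\tag{4}$$

**Step 4: the decoder.** Since $\deg g_i\le s$, we can write $g_i(z)=\langle b_i,x(z)\rangle$. Put $B=\sum_ib_ib_i^\dagger$, so that $\mathcal D^\dagger(\psi_z\psi_z^\dagger)=\operatorname{Tr}(B\chi_z)\chi_z$. Let $B'=B-\frac m{2m-1}I$. From (2) and $\mathcal D^\dagger(P_H)=I$ we get
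$$\int\operatorname{Tr}(B'\chi_z)\,\chi_z\,dz=0 .$$
Pairing with $B'$ shows that $\langle x(z)|B'|x(z)\rangle$ vanishes identically. Comparing coefficients in $z$ and $\bar z$ gives $B'=0$. Thus $B$ has rank $m$, and $\mathcal D$ has at least $m$ Kraus operators.

**Step 5: the encoder.** Let $U=\sum_aE_a\otimes|a\rangle$. For the states (3), $\mathcal D^\dagger(\psi\psi^\dagger)$ is a nonzero multiple of $\chi_0$. Condition (b) then gives $Uf_j=x(0)\otimes h_j$, and the $h_j$ are orthonormal. Moreover,
$$0=\langle f_j,v(z)\rangle=\langle x(0),x(z)\rangle\langle h_j,e(z)\rangle=\langle h_j,e(z)\rangle .$$
By (4), the $e(z)$ span $m$ dimensions. The environment therefore has dimension at least $m+l=d-m+1$. ∎

## C Guarantees for small decoders

Fix an optimal pair $(\mathcal E,\mathcal D)$. On $d\times m$ matrices define $p(K)=\sum_aq(KE_a)$, so that $F^\star=\sum_ip(D_i)$. Let $p(\cdot,\cdot)$ be the associated sesquilinear form, linear in its second argument.

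### C.1 Proof of Theorem 3.5, part 1

The use of second-order optimality below is in the spirit of the analysis of rank-constrained semidefinite programs by Mei et al. [2017].

Let $V$ maximize $p$ over isometries, and put $P=VV^\dagger$. By convexity, $V$ also maximizes $p$ over contractions.

**Step 1: outside the range of $V$.** Write $p(V,K)=\operatorname{Tr}X^\dagger K$. Since $p(K)\ge p(V)+2\operatorname{Re}p(V,K-V)$, the matrix $V$ maximizes $\operatorname{Re}\operatorname{Tr}X^\dagger K$ over contractions. Hence $X=V\tau$ with $\tau=|X|$, and
$$p(V,K)=\operatorname{Tr}\tau V^\dagger K,\qquad p(V)=\operatorname{Tr}\tau .$$
If $V^\dagger Z=0$, then $V_t=(V+tZ)(I+t^2Z^\dagger Z)^{-1/2}$ is an isometry, and
$$p(V_t)=p(V)+t^2\bigl(p(Z)-\operatorname{Tr}\tau Z^\dagger Z\bigr)+O(t^3).$$
Consequently
$$p(Z)\le\operatorname{Tr}\tau Z^\dagger Z\qquad\text{whenever }PZ=0.\tag{5}$$

**Step 2: inside the range of $V$.** Let $f_0$ be the maximum of $\sum_jp(VB_j)$ over Kraus families $(B_j)$ of channels on $\mathbb C^m$. Such a channel can be appended to the encoder, so $f_0\le F_{k,n-k}$.

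This maximum is a strictly feasible semidefinite program in the Choi matrix. By duality, for every $f>f_0$ there is $\sigma>0$ with $\operatorname{Tr}\sigma=f$ and
$$p(VB)\le\operatorname{Tr}\sigma B^\dagger B\qquad\text{for all }B.\tag{6}$$

**Step 3: comparing $\tau$ and $\sigma$.** By Cauchy–Schwarz and (6),
$$|\operatorname{Tr}\tau B|^2=|p(V,VB)|^2\le\operatorname{Tr}\tau\cdot\operatorname{Tr}\sigma B^\dagger B .$$
Taking $B=\tau\sigma^{-1}$ gives $\operatorname{Tr}\tau^2\sigma^{-1}\le\operatorname{Tr}\tau$. Thus $\Delta=\tau-\sigma/2$ satisfies $\operatorname{Tr}\Delta^2\sigma^{-1}\le f/4$.

Put $N=\mathcal D^\dagger(I-P)$, so that $0\le N\le I$. Define $u\ge0$ by $\operatorname{Tr}\sigma N=fu^2$. Then
$$\operatorname{Tr}\Delta N\le(\operatorname{Tr}\Delta^2\sigma^{-1})^{1/2}(\operatorname{Tr}\sigma N^2)^{1/2}\le fu/2 ,$$
and hence $\operatorname{Tr}\tau N\le f(u^2+u)/2$. Using (5) and (6),
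$$\begin{aligned}F^\star&\le2\sum_ip((I-P)D_i)+2\sum_ip(PD_i)\\&\le2\operatorname{Tr}\tau N+2\operatorname{Tr}\sigma(I-N)\le f\,(2+u-u^2)\le\tfrac94f .\end{aligned}$$
Letting $f\downarrow f_0$ proves the claim. ∎

### C.2 Proof of Theorem 3.5, part 2

Put $\delta=r^{-1/3}$. Let $S$ be the spectral projector of $\mathcal D(I)$ for eigenvalues above $1/\delta$, so that $\operatorname{rank}S\le\delta m$. Put $Q=I-S$ and $N=\mathcal D^\dagger(Q)+\delta I$. The operators $A_i=QD_iN^{-1/2}$ satisfy
$$\sum A_i^\dagger A_i\le I,\qquad\sum A_iA_i^\dagger\le\delta^{-2}I .$$
Apply Lemma A.2 to the form $K\mapsto p(KN^{1/2})$ on maps $\mathbb C^m\to\operatorname{im}Q$. Since $\delta^{-2}/r=\delta$, we obtain $W_1,\dots,W_r$ with $\sum W_j^\dagger W_j\le I$ and
$$\sum_jp(W_jN^{1/2})\ge(1+\delta)^{-1}\sum_ip(QD_i).$$

Use the latent space $\operatorname{im}S\oplus\mathbb C^m$. After $\mathcal E$, apply the channel with Kraus operators $SD_i/\sqrt{1+\delta}$ into the first summand and $N^{1/2}/\sqrt{1+\delta}$ into the second. Decode by
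$$y\oplus x\longmapsto y\otimes|1\rangle+\sum_jW_jx\otimes|j\rangle ,$$
which is a contraction because $SW_j=0$. The resulting value is at least
$$(1+\delta)^{-2}\sum_i\bigl(p(SD_i)+p(QD_i)\bigr)\ge\frac{F^\star}{2(1+\delta)^2}.$$
Lemma A.1 reduces the latent dimension to $m$ at the cost of a further factor $(1+\delta)^2$. ∎

## D The upper bound in Theorem 3.6

Let $P=VV^\dagger$ project onto $m$ leading eigenvectors of $\bar\rho$. Apply Lemma A.1 with $E_1=V^\dagger$, $D_1=V$ and all other operators zero. By Jensen's inequality,
$$F_{n_B,n_E}\ge q(P)\ge s_m^2\ge(m/d)F^\star .$$
Thus $\Gamma\le2^{n-k}$. We now prove the other bound.

**Step 1: grouping the outputs.** By Theorem 3.5, there is a channel $\Phi$ with outputs in an $m$-dimensional subspace whose Kraus operators satisfy $\sum_aq(K_a)\ge\frac49F^\star$. Put $\beta=2^{n_B+1}$, and let $\ell\ge0$ be the least integer with $R\beta^\ell\ge d$. Then $\ell+1=\lceil(k+1)/(n_B+1)\rceil$. For $0\le i\le\ell$ set
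$$\lambda_i=\min\{R\beta^i,d\},\qquad b_i=\min\{\beta^i,r\},\qquad w_i=\min\{1,Rb_i/\lambda_i\}.$$
Let $P_i$ be the spectral projector of $\Phi(I)$ for $(\lambda_{i-1},\lambda_i]$, with $\lambda_{-1}=0$. Since $\operatorname{Tr}\Phi(I)=d$, we have $\sum_iP_iK_a=K_a$ and
$$\sum_ib_i\operatorname{rank}P_i\le m+\frac\beta R\sum_{i\ge1}\operatorname{Tr}P_i\Phi(I)\le3m .$$
Also $w_i^{-1}\le1+\lambda_i/(Rr)$ and $\sum_i\lambda_i\le3d$. Therefore
$$M:=\sum_iw_i^{-1}\le\ell+1+3\cdot2^{\,n-n_B-n_E}.$$

**Step 2: an intermediate pair.** Use the latent space $\bigoplus_i\operatorname{im}P_i\otimes\mathbb C^{b_i}$, viewed as a subspace of $\mathbb C^d\otimes\mathbb C^r$. Decode by tracing out $\mathbb C^r$, which needs $r$ Kraus operators $D_j'$. Encode by the trace-nonincreasing map
$$\mathcal E'(\rho)=\bigoplus_iw_i\,P_i\Phi(\rho)P_i\otimes I_{b_i}/b_i .$$
It satisfies $\mathcal E'(I)\le RI$. By weighted Cauchy–Schwarz, the value of this pair is
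$$\sum_{i,a}w_i\,q(P_iK_a)\ge\frac1M\sum_aq(K_a).$$

**Step 3: meeting the constraints.** Apply Lemma A.2 to the form $A\mapsto\sum_jq(D_j'A)$ with $\theta=t=R$. This reduces the encoder to $R$ Kraus operators and loses a factor $2$. Lemma A.1 loses a further factor of at most $9$. Hence
$$\Gamma\le\frac{81}2M\le122\Bigl(\frac{k+1}{n_B+1}+2^{\,n-n_B-n_E}\Bigr).\qquad∎$$

## E The lower bound in Theorem 3.6

Since $\Gamma\ge1$, the lower bound follows from the next two propositions.

**Proposition E.1.** *For all $n>k\ge1$, $\Gamma\ge\frac1{36}\min\{2^{n-k},2^{n-n_B-n_E}\}$.*

*Proof.* Let $\varepsilon=\max\{m/d,Rr/d\}$, and assume $\varepsilon<1$. Since $mR\ge d$, we have $\varepsilon^2\ge1/d$. Take
$$\psi=\sqrt\varepsilon\,|0\rangle+\sqrt{1-\varepsilon}\,\varphi ,$$
with $\varphi$ Haar-random in $|0\rangle^\perp$. This is the source $\mu_{1,1-\varepsilon}$ of Cha et al. Always outputting $|0\rangle$ shows that $F^\star\ge\varepsilon$.

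A pair in the architecture has a dilation $T$ with environment dimension $Rr$. The contraction $(\langle0|\otimes I)T$ has rank at most $Rr$, so
$$\mathbb E\|\langle0|T|\varphi\rangle\|^2\le\frac{Rr}{d-1}\le2\varepsilon .$$
Also $\mathbb E\|\langle\varphi|T|0\rangle\|^2\le1/(d-1)\le2\varepsilon$. With $Q=I-|0\rangle\langle0|$, we have $\sum|\operatorname{Tr}E_aQD_i|^2\le m\sum\|E_aQD_i\|_F^2\le m^2$. By (1),
$$\mathbb E\|\langle\varphi|T|\varphi\rangle\|^2\le\frac{m^2+d}{d(d-1)}\le4\varepsilon^2 .$$
Expanding $\langle\psi|T|\psi\rangle$ gives $\sqrt{F_\mu}\le(1+2\sqrt2+2)\varepsilon<6\varepsilon$. ∎

**Proposition E.2.** *If $k\ge4$ and $d\ge k^4m$, then $\Gamma\ge\lfloor k/4\rfloor/(81(n_B+1))$.*

*Proof.* Put $\ell=\lfloor k/4\rfloor$ and $N=d-m\ge d/2$.

**Step 1: targets on many scales.** In $\mathbb C^m$, choose disjoint coordinate blocks of dimensions $m/2,\dots,m/2^\ell$. Let $\rho$ be the diagonal state that spreads weight $1/\ell$ uniformly over each block. This spectrum is modeled on embezzling states [van Dam and Hayden, 2003]. Since $m\ge16^\ell$,
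$$\|\rho\|^2=\frac{4^\ell}{\ell^2m^2}\le\frac1{4\ell^3m}.$$

Draw independent vectors $y_j=\sum_a\sqrt{\rho_{aa}}\,e^{i\theta_{ja}}|a\rangle$ for $j=1,\dots,N$, with independent uniform phases. Put $\xi_j=y_jy_j^\dagger-\rho$. As a vector in $\mathbb C^{m^2}$, $\xi_j$ has norm at most $1$. Its second-moment matrix is diagonal, with entries at most $\|\rho\|^2$.

The matrix Chernoff bound [Tropp, 2015, Theorem 5.1.1] states that independent $h\times h$ matrices $0\le X_j\le I$ satisfy $\mathbb E\|\sum X_j\|\le(e-1)\|\sum\mathbb EX_j\|+\ln h$. Apply it to the outer products of the $\xi_j$. We can then fix the $y_j$ so that, for all matrices $H$,
$$\frac1N\sum_j|\operatorname{Tr}\xi_jH|^2\le\Bigl(2\|\rho\|^2+\frac{2\ln m}N\Bigr)\|H\|_F^2\le\frac{\|H\|_F^2}{\ell^3m}.\tag{7}$$

Write $\mathbb C^d=\mathbb C^m\oplus\mathbb C^N$, with basis $e_j$ of the second summand. Consider the task $(e_j,y_j)$ with $j$ uniform. We claim that every pair in the architecture has value
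$$f\le36(n_B+1)/\ell .\tag{8}$$
We may assume $f\ge1/\ell$.

**Step 2: a spectral bound.** Given $j$, draw a unit vector $u$ from a spectral decomposition of $\mathcal E(e_je_j^\dagger)$. Since $\mathcal E(I)\le RI$, the eigenvalues $\pi_1\ge\dots\ge\pi_m$ of $\mathbb E\,uu^\dagger$ are at most $R/N\le2^{n_B+1}/m$.

Let $W$ dilate $\mathcal D$, and put $g=\langle y_j|W|u\rangle$. Then $\|g\|\le1$ and
$$f=\mathbb E\|g\|^2=\mathbb E\,\langle y_j\otimes g,Wu\rangle .$$
Let $X$ and $Y$ have columns $u$ and $y_j\otimes g$, weighted by the square roots of their probabilities. Then $f=\operatorname{Tr}Y^\dagger WX$, and von Neumann's trace inequality gives
$$f\le\sum_{a\le m}\sqrt{\lambda_a(YY^\dagger)\,\pi_a}.$$

Now $YY^\dagger=\rho\otimes\mathbb E\,gg^\dagger+\Delta$, where $\Delta=\mathbb E\,\xi_j\otimes gg^\dagger$. By (7) and Cauchy–Schwarz, $\|\mathbb E\,\zeta\xi_j\|_F^2\le\mathbb E|\zeta|^2/(\ell^3m)$ for every scalar random variable $\zeta$. Summing over the entries of $gg^\dagger$ gives $\|\Delta\|_F^2\le f/(\ell^3m)$.

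Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the state $\rho\otimes\mathbb E\,gg^\dagger/f$. The Hoffman–Wielandt inequality and Cauchy–Schwarz now yield
$$f\le\sqrt f\sum_{a\le m}\sqrt{\kappa_a\pi_a}+(m\|\Delta\|_F^2)^{1/4}\le\sqrt f\Bigl(\sum_{a\le m}\sqrt{\kappa_a\pi_a}+\ell^{-1/2}\Bigr),\tag{9}$$
where the last step uses $f\ge1/\ell$.

**Step 3: counting scales.** The $\kappa_a$ in any interval $(t,2t]$ have total weight at most $1/\ell$. Indeed, for each eigenvalue of $\mathbb E\,gg^\dagger/f$, at most one block of $\rho$ contributes to that interval.

Put $t=2^{n_B+1}/(m\ell)$. Among indices $a\le m$, those with $\kappa_a\le1/(m\ell)$ have weight at most $1/\ell$. Hence those with $\kappa_a\le t$ have weight at most $(n_B+2)/\ell$, and they contribute at most $\sqrt{(n_B+2)/\ell}$ to the sum in (9). For each integer $i\ge0$, the indices with $\kappa_a\in(2^it,2^{i+1}t]$ contribute at most
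$$\ell^{-1}(2^it)^{-1/2}(2^{n_B+1}/m)^{1/2}=2^{-i/2}\ell^{-1/2}.$$
The sum is therefore at most $5\sqrt{(n_B+1)/\ell}$, which proves (8).

**Step 4: the source.** Apply Lemma A.3 with $\varepsilon=1/\ell$. This is allowed because $m/N\le2/k^4\le\varepsilon^2$. We obtain $F_{n_B,n_E}\le81\varepsilon(n_B+1)/\ell$.

An unrestricted encoder can measure whether the input lies in $\mathbb C^m$, keep it if so, and otherwise measure $j$ and prepare $y_j$. The output is then always $y_j$, so $F^\star\ge\varepsilon$. ∎

## F Dimension-free lower bounds

### F.1 A task built from unbiased bases

For $2\le L\le m+1$ there are $L$ mutually unbiased bases of $\mathbb C^m$ [Wootters and Fields, 1989]. List their vectors as $x_1,\dots,x_{Lm}$. Thus $\sum_jx_jx_j^\dagger=LI$, and vectors from different bases have squared overlap $1/m$.

The next lemma uses a block Gram matrix, a device familiar from monogamy games [Tomamichel et al., 2013].

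**Lemma F.1.** *Let $\mathcal A$ be a completely positive, trace-nonincreasing map on $L(\mathbb C^m)$, and let $\omega$ be its Choi matrix divided by $m$. If $0\le N_j\le\theta I$ and $\sum_jN_j\le I$, then*
$$\frac1m\sum_j\operatorname{Tr}N_j\mathcal A(x_jx_j^\dagger)\le\theta+\sqrt{1-1/L}\;\|\omega\|_F .$$

*Proof.* For each basis $b$, put $H_b=\sum_{j\in b}\bar x_j\bar x_j^\dagger\otimes N_j$ and $N^{(b)}=\sum_{j\in b}N_j$. Then $H_b\le\theta I$. Let $S$ be the block row with entries $\sqrt{H_b}$. The left side of the claim equals $\operatorname{Tr}\omega SS^\dagger$.

We have $S^\dagger S\le\theta I+O$, where $O$ consists of the off-diagonal blocks. Moreover,
$$\|O\|_F^2=\frac1m\sum_{b\ne b'}\operatorname{Tr}N^{(b)}N^{(b')}\le\frac{1-1/L}m\Bigl\|\sum_bN^{(b)}\Bigr\|_F^2\le1-\frac1L .$$
The polar decomposition $S=V|S|$ gives $SS^\dagger\le\theta I+VOV^\dagger$. Pair this with $\omega$ and apply Cauchy–Schwarz. ∎

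Fix $a,b>0$ with $a^2+b^2=1$, and put $s=(a^2+Lb^2)^{-1}$. Let $g$ be a positive integer with $(g+L+1)m\le d$. In two orthogonal subspaces of $\mathbb C^d$, define the task
$$x=x_j\otimes|\gamma\rangle,\qquad y=\sqrt s\,\bigl(a|0\rangle+b\sqrt L\,|j\rangle\bigr),$$
with $j\in\{1,\dots,Lm\}$ and $\gamma\in\{1,\dots,g\}$ uniform and independent. Lemma A.3 applies with $\varepsilon=g^{-1/2}$. The value $s$ is attained by discarding $\gamma$ and decoding with the Stinespring isometry
$$v\longmapsto a|0\rangle\otimes v+\frac b{\sqrt L}\sum_j|j\rangle\otimes x_j\langle x_j,v\rangle .$$

Now fix any pair whose decoder has $r$ Kraus operators. Let $\mathcal A(\rho)=\mathcal E(\rho\otimes I/g)$. Choose Frobenius-orthogonal Kraus operators $A_1,A_2,\dots$ of $\mathcal A$, ordered by decreasing norm. The numbers $\|A_\alpha\|_F^2/m$ are the eigenvalues of its normalized Choi matrix $\omega$. Define
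$$T=\sum_{i,\alpha}D_iA_\alpha\otimes|i\rangle|\alpha\rangle,\qquad T_j=(\langle j|\otimes I)T\quad(0\le j\le Lm),$$
and, for $j\ge1$,
$$u_j=T_0x_j,\qquad v_j=\sqrt L\,T_jx_j,\qquad M_j=\mathcal D^\dagger(|j\rangle\langle j|).$$
Then $\sum_jM_j\le I$, $\|v_j\|^2=L\operatorname{Tr}M_j\mathcal A(x_jx_j^\dagger)$, and
$$f/s=\mathbb E\|au_j+bv_j\|^2,\qquad\mathbb E\|u_j\|^2+\mathbb E\|v_j\|^2\le\|T\|_F^2/m=1.\tag{10}$$

### F.2 Proof of Theorem 3.5, part 3

Take $a=b=1/\sqrt2$. By (10), $f/s\le\frac12+|\mathbb E\langle u_j,v_j\rangle|$. Put $t=(r/m)^{2/3}$ and $\theta=L^{-1/2}$.

Call $\alpha$ large if $\|A_\alpha\|_F^2>tm$. There are at most $1/t$ large indices. Split $u_j=u_j'+u_j''$ and $v_j=v_j'+v_j''$ into their components with large and small $\alpha$. We bound three contributions to $|\mathbb E\langle u_j,v_j\rangle|$.

- Each $\alpha$-component of $T_0$ is a contraction of rank at most $r$. Hence $\mathbb E\|u_j'\|^2\le r/(tm)$, and the large components contribute at most $(r/m)^{1/6}$.
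- At most $m/\theta$ indices $j$ have $\|M_j\|>\theta$. Since $\|u_j''\|\le1$, their small components contribute at most $(\theta L)^{-1/2}=L^{-1/4}$.
- For the remaining $j$, apply Lemma F.1 to the map formed by the small Kraus operators. Take $N_j=M_j$ on these indices and $N_j=0$ elsewhere. The normalized Choi matrix of this map has Frobenius norm at most $\sqrt t$. Thus $\mathbb E[\mathbf 1_{\|M_j\|\le\theta}\|v_j''\|^2]\le\theta+\sqrt t$, and the contribution is at most $L^{-1/4}+(r/m)^{1/6}$.

Altogether,
$$f\le s\bigl(\tfrac12+2L^{-1/4}+2(r/m)^{1/6}\bigr).$$
Given $\eta$, first choose $L$ large. Next choose $g$ so that $\varepsilon/s$ is small. Finally choose $C_\eta$ so large that $r/m\le2^{-C_\eta}$ is small, $m\ge L$, and $d\ge(g+L+1)m$. Lemma A.3 then gives $\Gamma\ge2-\eta$. ∎

### F.3 Proof of Theorem 3.4 when $n_E<n$

Here $r\le m/2$. Take $L=3$, $a^2=1/25$ and $b^2=24/25$. Put $\delta=1-f/s\in[0,1]$. We show that $\delta$ is bounded below by a positive absolute constant. All implied constants below are absolute.

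**Step 1: the form of a nearly optimal dilation.** By (10),
$$\delta=\bigl(1-\mathbb E\|u_j\|^2-\mathbb E\|v_j\|^2\bigr)+\mathbb E\|bu_j-av_j\|^2 .$$
Put $V=T_0/a$, $Z=V^\dagger V$ and
$$\widetilde T=a|0\rangle\otimes V+\frac b{\sqrt3}\sum_j|j\rangle\otimes Vx_jx_j^\dagger .$$
Then
$$\frac{\|T-\widetilde T\|_F^2}m=\bigl(1-\mathbb E\|u_j\|^2-\mathbb E\|v_j\|^2\bigr)+\frac{\mathbb E\|bu_j-av_j\|^2}{a^2}\le25\delta.\tag{11}$$
Since $T^\dagger T=I$, it follows that $\|\widetilde T^\dagger\widetilde T-I\|_1=O(m\sqrt\delta)$.

Let $\Lambda$ be the average of the three dephasing channels in our bases. Then
$$\widetilde T^\dagger\widetilde T-I=(a^2\,\mathrm{id}+b^2\Lambda)(Z-I).$$
The three dephasings are orthogonal projections on matrix space, and their traceless ranges are mutually orthogonal. So $\Lambda$ has spectrum in $\{0,\frac13,1\}$, and $(a^2\,\mathrm{id}+b^2\Lambda)^{-1}$ is a fixed quadratic polynomial in $\Lambda$. Since $\Lambda$ contracts the trace norm,
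$$\|Z-I\|_1=O(m\sqrt\delta).\tag{12}$$

**Step 2: a consequence of the decoder rank.** Let $\Pi$ project the environment onto $\alpha=1$. It has rank $r$, so
$$\|(I\otimes\Pi)\widetilde T\|_F^2=\|\Pi V\|_F^2\le r+\|Z-I\|_1 .$$
On the other hand, $\|(I\otimes\Pi)T\|_F^2=\|A_1\|_F^2=m\|\omega\|$. By (11) and (12),
$$\|\omega\|_F^2\le\|\omega\|\le\tfrac12+O(\sqrt\delta).\tag{13}$$

**Step 3: a conflicting bound.** Let $p_j=\|T_jx_j\|^2=\operatorname{Tr}M_j\mathcal A(x_jx_j^\dagger)$ and $\theta=b^2/3$. We have $\|\widetilde T_jx_j\|^2=\theta\langle x_j|Z|x_j\rangle$. Hence (11) and (12) give
$$\sum_j|p_j-\theta|=O(m\sqrt\delta).$$

Let $N_j=\min\{M_j,\theta\}$, defined by functional calculus. Since $\|M_j\|\ge p_j$, we have $\operatorname{Tr}N_j\ge\min\{p_j,\theta\}$. Using $\sum_j\operatorname{Tr}M_j\le m$,
$$\frac1m\sum_j\operatorname{Tr}N_j\mathcal A(x_jx_j^\dagger)\ge\frac1m\sum_j\bigl(p_j-\operatorname{Tr}(M_j-N_j)\bigr)\ge2b^2-1-O(\sqrt\delta).$$
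Lemma F.1 and (13) now imply
$$\frac{23}{25}\le\frac8{25}+\frac1{\sqrt3}+O(\sqrt\delta).$$
Because $3/5>1/\sqrt3$, this forces $\delta\ge\delta_0$ for an absolute constant $\delta_0>0$.

**Step 4: the source.** By Lemma A.3,
$$\sqrt{F^\star}-\sqrt{F_{n_B,n_E}}\ge\sqrt{\varepsilon s}\,\bigl(1-\sqrt{1-\delta_0}\bigr)-6\varepsilon .$$
For a sufficiently large absolute constant $g$, the right side is a positive constant $c_1$. Then $F^\star-F_{n_B,n_E}\ge c_1^2$ whenever $d\ge(g+4)m$. ∎

### F.4 Proof of Theorem 3.4 when $n_B<k$

Here $R\le d/2$. Assume $d\ge4(g+1)m$, and write
$$\mathbb C^d=Y\oplus(\mathbb C^m\otimes\mathbb C^g)\oplus\mathbb C^N,\qquad Y=\mathbb C^m,\qquad N\ge3d/4 .$$
Use an equal mixture of two tasks.

- In the first, the input is $x\otimes|\gamma\rangle$, with $x$ Haar-random and $\gamma$ uniform. The target is the copy of $x$ in $Y$.
- In the second, the input is a uniform basis vector $e_j\in\mathbb C^N$. The target is $y_j=(\sqrt3\,|0\rangle+|t_j\rangle)/2\in Y$. The labels $t_j\in\{1,\dots,m-1\}$ are distributed as evenly as possible, so each value has probability at most $4/m$.

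Lemma A.3 applies with $\varepsilon=g^{-1/2}$. An unrestricted pair attains value $1$, by discarding $\gamma$ or measuring $j$ as appropriate. Suppose a pair in the architecture attains $1-\delta$. It then attains at least $1-2\delta$ on each of the two tasks.

Choose Frobenius-orthogonal decoder Kraus operators, with $D_1$ of largest norm. The Kraus operators of $\rho\mapsto\mathcal E(\rho\otimes I/g)$ have total squared Frobenius norm $m$. On the first task, (1) and Bessel's inequality therefore give
$$1-2\delta\le\frac{m\|D_1\|_F^2+m}{m(m+1)}.$$
Hence $\sum_{i>1}\|D_i\|_F^2\le2\delta(m+1)\le3\delta m$.

For the second task, let $T$ be the dilation of the pair with $R$ encoder Kraus operators. Let $\Pi$ project its environment onto decoder index $i=1$, so that $\operatorname{rank}\Pi=R$. Write
$$Te_j=y_j\otimes\eta_j+\zeta_j,\qquad\mathbb E\|\eta_j\|^2\ge1-2\delta,\qquad\mathbb E\|\zeta_j\|^2\le2\delta .$$
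Since latent states are at most $I$,
$$\mathbb E\,\|(\langle t_j|\otimes(I-\Pi))Te_j\|^2\le\mathbb E\sum_{i>1}\|D_i^\dagger|t_j\rangle\|^2\le12\delta .$$
Thus $\mathbb E\|(I-\Pi)\eta_j\|^2=O(\delta)$, and so
$$\mathbb E\,\|(\langle0|\otimes\Pi)Te_j\|^2\ge\tfrac34-O(\sqrt\delta).$$
But $(\langle0|\otimes\Pi)T$ is a contraction of rank at most $R$, so the left side is at most $R/N\le2/3$. Therefore $\delta$ is bounded below by a positive absolute constant. Choosing $g$ as in Step 4 of Appendix F.3 completes the proof. ∎
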